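# A Short Proof of the Zero-Signal Error Bound for Denoising by Sparse Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal that is sparse in a frame can be denoised by keeping the best $K$-term approximation of the observation. Fletcher and Ramchandran bounded the error of this method at the zero signal in white Gaussian noise by a rate-distortion argument. This paper proves their inequality, for every frame of $\mathbb R^N$ and every $1\le K<N$, from one Gaussian integral, the inequality $e^w\ge 1+w$ and the inequality of arithmetic and geometric means. The proof needs no quantizers, coding theorems or areas on the sphere. An example shows that the zero signal is not always the worst case. A bound for all $K$-sparse signals holds with $K+1$ in place of $K$ and an extra factor of 4, which cannot be lowered in general.

## 1. FITTING NOISE BY SPARSE APPROXIMATION

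Suppose $x\in\mathbb R^N$ is to be recovered from $y=x+d$, where $d\sim\mathcal N(0,\sigma^2I_N)$. Projection onto a known $K$-dimensional subspace containing $x$ retains, on average, a fraction $K/N$ of the noise energy. If $x$ is known only to be a combination of $K$ out of $M$ given vectors, there are $J=\binom MK$ candidate subspaces, and the data must choose among them. The chosen subspace tends to be one that fits the noise well.

Theorem 2 of Fletcher and Ramchandran [1] limits this effect. Let $D$ be the expected squared distance from $d$ to the nearest candidate subspace. Their argument shows that, for every $n>0$,

$$
D\ \ge\ N\sigma^2\,\frac{2^{-2(n+\log_2J)/N}-2^{-2n/K}}{1-2^{-2n/K}}. \tag{1}
$$

The per-component error at $x=0$ is $\sigma^2-D/N$. They obtain their theorem by maximizing (1) over $n$ and simplifying for large $N$ and small $K/N$.

The main result here, Theorem 1, gives (1) exactly for every $n$, and hence every bound that follows from it. The whole proof is in Section 4 and can be read on its own.

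The displayed formula in Theorem 2 of [1] was missing from the copy available for this work, so the comparison is made with the unsimplified inequality (1). That inequality is what equations (10), (11) and (14) of [1] yield. The last display in that copy has $1+2^{-2n/K}$ in the denominator, a version that follows from (1) and $D\ge0$.

### 1.1. Related work

The proof in [1] builds an optimal quantizer in each subspace, conditional on that subspace being selected. It then uses the Gaussian distortion-rate function twice, as a lower bound in dimension $N$ and as an upper bound in dimension $K$. Fletcher, Rangan, Goyal and Ramchandran [2] develop this method further. Jeong and Kim [3] reprove an asymptotic version using quantization, the Shannon lower bound and Wyner's covering lemma.

A second approach is geometric. Akçakaya and Tarokh [4] treat complex frames by estimating areas of generalized spherical caps and integrating a union bound. Mulayoff and Michaeli [5] bound the probability of a good approximation by combining a union bound with the beta tail estimate of Dasgupta and Gupta [6].

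The ingredients used below are classical. Bounding a selected term by a sum of exponentials is the usual route to maximal inequalities [7, Section 2.5]. An exponential moment of a difference of two chi-squared variables is also the tool in [6], where the function on the left of (2) appears. The simplification comes from normalizing the two quadratic terms by the unknown mean energies of the *selected* projection and residual. The exponent then has mean zero, and the optimized bound on the expectation appears at once, with no tail to integrate and no parameter to tune.

## 2. ERROR BOUNDS

Let the dictionary consist of $M$ vectors in $\mathbb R^N$. Let $1\le K<N$ and $K\le M$, and write $\alpha=K/N$. Let $X$ be the set of linear combinations of $K$ dictionary vectors. The maximum likelihood estimate $\hat x$ is a point of $X$ nearest to $y$, and its per-component error is

$$
E(x)=\frac1N\,\mathbb E\|\hat x-x\|^2 .
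$$

Assume that the dictionary contains $K$ independent vectors, as every frame does. (Otherwise $X$ is a single subspace and $E(x)<\alpha\sigma^2$ throughout $X$.) Any span of lower dimension then lies in a $K$-dimensional span. So $X$ is the union of $J=\binom MK$ subspaces of dimension exactly $K$, with repetitions allowed.

Let $P_1,\dots,P_J$ be the orthogonal projections onto these subspaces, and put $Q_j=I-P_j$. Then $\hat x=P_Ty$, where $T$ is the first index that maximizes $\|P_jy\|$. In particular,

$$
E(0)=\frac1N\,\mathbb E\max_j\|P_jd\|^2 .
$$

**Theorem 1** *Let $P_1,\dots,P_J$ be any orthogonal projections of rank $K$ in $\mathbb R^N$, where $1\le K<N$, and let $d\sim\mathcal N(0,\sigma^2I_N)$. Put $\alpha=K/N$ and $\varepsilon=\mathbb E\max_j\|P_jd\|^2/(N\sigma^2)$. Then*

$$
\Big(\frac{\varepsilon}{\alpha}\Big)^{K}\Big(\frac{1-\varepsilon}{1-\alpha}\Big)^{N-K}\ \ge\ J^{-2}, \tag{2}
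$$

*and, for every $0<t<1$,*

$$
1-\varepsilon\ \ge\ \frac{J^{-2/N}\,t^{\alpha}-t}{1-t}. \tag{3}
$$

In the denoising problem, $\varepsilon=E(0)/\sigma^2$ and $1-\varepsilon=D/(N\sigma^2)$. Thus (3) with $t=2^{-2n/K}$ is exactly (1). The following comments put the bound in more explicit forms.

- **Extreme cases.** As a function of $\varepsilon\in[0,1]$, the left side of (2) has its unique maximum, equal to 1, at $\alpha$. It decreases strictly to 0 on $[\alpha,1]$. Hence
$$
E(0)\le\beta\sigma^2,
$$
where $\beta\in[\alpha,1)$ is the value that gives equality in (2). For $M=K$ this is the exact error $K\sigma^2/N$. For fixed $N$ and $K$, $\beta\to1$ as $M\to\infty$.

- **A closed form.** Put $c=\alpha^{\alpha/(1-\alpha)}J^{-2/(N-K)}$ and take $t=\alpha c$ in (3). Then $J^{-2/N}t^\alpha=c$, so
$$
\frac{E(0)}{\sigma^2}\ \le\ 1-\frac{(1-\alpha)c}{1-\alpha c}\ \le\ 1-\Big(1-\frac KN\Big)\Big(\frac KN\Big)^{\frac K{N-K}}\binom MK^{-\frac2{N-K}}. \tag{4}
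$$
The last expression is the form found in [2, 3]. The middle one is a real, finite-dimensional counterpart of [4, Corollary 3.6]. The factor $(K/N)^{K/(N-K)}$ tends to 1 as $K/N\to0$.

- **A closed form that is exact at $M=K$.** Write $a=\varepsilon/\alpha$, $b=(1-\varepsilon)/(1-\alpha)$ and $L=(\ln J)/K$. Take logarithms in (2), and use $\ln a\le2(\sqrt a-1)$ and $(N-K)\ln b\le(N-K)(b-1)=K(1-a)$. This gives $(\sqrt a-1)^2\le2L$, and so the familiar estimate
$$
N\varepsilon\le\big(\sqrt K+\sqrt{2\ln J}\big)^2. \tag{5}
$$
Only (2) was used, so (5) also holds with $\beta$ in place of $\varepsilon$. Substituting $a\le(1+\sqrt{2L})^2$ into (2) gives
$$
E(0)\le\sigma^2\Big[1-(1-\alpha)\Big(J\,(1+\sqrt{2L})^K\Big)^{-2/(N-K)}\Big]. \tag{6}
$$

- **Large $N$ and small $K/N$.** Suppose the redundancy $\rho=M/N$ is at least 1. Since $J\ge(M/K)^K$, we have $L\ge\ln(1/\alpha)$. Therefore $(1+\sqrt{2L})^K=J^{o(1)}$ as $\alpha\to0$, uniformly in $M$ and $N$. Together with $J\le(eM/K)^K$, (6) yields
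$$
\frac{E(0)}{\sigma^2}\ \le\ 1-\Big(1-\frac KN\Big)\binom MK^{-(2+o(1))/N}\ \le\ 1-(1-\alpha)\Big(\frac{\alpha}{e\rho}\Big)^{(2+o(1))\alpha}.
$$
For a very sparse model, redundancy thus enters only through a small power of $\rho$.

## 3. ANALYSIS FOR NONZERO SIGNALS

The discussion in [1] regards $E(0)$ as an upper bound for $E(x)$, although the proof there treats only $x=0$. That comparison is false in general. Part (b) below gives a counterexample, and part (a) gives a valid replacement.

**Theorem 2**

*(a) In the setting of Section 2, let $\beta'$ be defined as $\beta$ is, with rank $K+1$ and the same $J$, and set $\beta'=1$ if $K+1=N$. Then $E(x)\le4\beta'\sigma^2$ for every $x\in X$.*

*(b) Let $0<\gamma<4$, $K=1$ and $M=N$. For all sufficiently large $N$, there are a basis and a signal $x\in X$ such that $E(x)>\gamma\max(\beta,\beta')\,\sigma^2\ge\gamma E(0)$.*

Part (a) uses the standard least squares argument (see, for example, [8, Chapter 2]). Let $P_j'$ project onto a $(K+1)$-dimensional subspace containing $x$ and the range of $P_j$. The error $h=\hat x-x$ lies in the range of $P_T'$. Expanding $\|y-\hat x\|^2\le\|y-x\|^2$ gives

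$$
\|h\|^2\le2\langle h,d\rangle\le2\|h\|\,\|P_T'd\| .
$$

Thus $\|h\|^2\le4\max_j\|P_j'd\|^2$. Now apply Theorem 1 to the $P_j'$, or use $\mathbb E\|d\|^2=N\sigma^2$ if $K+1=N$.

For part (b), scale so that $\sigma=1$. Fix $\theta\in(0,\pi/2)$ and $\kappa\in(0,\cos\theta)$ with $4\kappa^2>\gamma$. In terms of the standard basis $e_1,\dots,e_N$, take the dictionary

$$
u_1=e_1,\qquad u_j=e_1\cos\theta+e_j\sin\theta\quad(2\le j\le N).
$$

Let $r=2\kappa\sqrt{2\ln N}$ and $x=(r/\sin\theta)\,e_1$. For $j\ge2$ we have $Q_jx=r(e_1\sin\theta-e_j\cos\theta)$, so every wrong line is at distance $r$ from $x$. Since $Q_1x=0$ and $\|Q_jd\|^2\le\|Q_1d\|^2+d_1^2$,

$$
\|Q_jy\|^2-\|Q_1y\|^2\le r^2+2r(d_1\sin\theta-d_j\cos\theta)+d_1^2 .
$$

Choose $j\ge2$ to maximize $d_j$. The maximum of $N-1$ independent standard normal variables, divided by $\sqrt{2\ln N}$, tends to 1 in probability. The right side divided by $r^2$ therefore tends in probability to $1-(\cos\theta)/\kappa<0$. So a wrong line is selected with probability tending to 1, and

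$$
NE(x)\ge(1-o(1))\,r^2=(8\kappa^2-o(1))\ln N .
$$

By (5), both $N\beta$ and $N\beta'$ are at most $(2+o(1))\ln N$. This proves (b). ∎

## 4. PROOF OF THEOREM 1

Scale so that $\sigma=1$. Let $T$ be the first index that maximizes $\|P_jd\|$, and put $Q_j=I-P_j$. The mean energies per dimension inside and outside the selected subspace are

$$
a=\frac{\mathbb E\|P_Td\|^2}{K}=\frac\varepsilon\alpha,\qquad
b=\frac{\mathbb E\|Q_Td\|^2}{N-K}=\frac{1-\varepsilon}{1-\alpha}.
$$

Both constants are positive, because almost surely no $P_jd$ or $Q_jd$ vanishes. Define

$$
W_j=\frac12\Big(\|d\|^2-\frac{\|P_jd\|^2}{a}-\frac{\|Q_jd\|^2}{b}\Big).
$$

At the selected index, $\mathbb E\,W_T=\frac12\big(N-K-(N-K)\big)=0$. At a fixed index $j$, the first term of $W_j$ cancels the exponent in the density of $d$. Integrating in orthonormal coordinates adapted to the ranges of $P_j$ and $Q_j$ gives

$$
\mathbb E\,e^{W_j}=(2\pi)^{-N/2}\int_{\mathbb R^N}\exp\Big(-\frac{\|P_jz\|^2}{2a}-\frac{\|Q_jz\|^2}{2b}\Big)dz=a^{K/2}\,b^{(N-K)/2}.
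$$

Therefore

$$
1=\mathbb E\,(1+W_T)\ \le\ \mathbb E\,e^{W_T}\ \le\ \sum_{j=1}^J\mathbb E\,e^{W_j}=J\,a^{K/2}\,b^{(N-K)/2},
$$

which is (2). The weighted inequality of arithmetic and geometric means now gives

$$
t+(1-t)(1-\varepsilon)=\alpha\,(ta)+(1-\alpha)\,b\ \ge\ t^\alpha a^\alpha b^{1-\alpha}\ \ge\ t^\alpha J^{-2/N},
$$

which is (3). ∎

*Remark.* The same proof bounds the approximation error of a Gaussian vector $y=x+d$ with any mean $x\in\mathbb R^N$ (compare [2]). Let $T$ maximize $\|P_jy\|$, keep $a=\mathbb E\|P_Td\|^2/K$, and replace $Q_jd$ by $Q_jy$ in the definitions of $b$ and $W_j$. The integrand is merely translated, so $a^Kb^{N-K}\ge J^{-2}$ still holds. Since $a\le N/K$, this gives $b\ge c$, with $c$ as in (4). Restoring the scale,

$$
\frac1N\,\mathbb E\|y-\hat x\|^2\ \ge\ (1-\alpha)\,c\,\sigma^2 .
$$
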